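# A note on learning decision lists by deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Castro's theorem that $\log n$-decision lists are simple pac-learnable. The learner keeps a single list. It appends a random term when the list gives no answer, and deletes the responsible term when the list gives a wrong one. The target soon occurs as a subsequence of the random terms, and no term of that occurrence is ever deleted.

## 1 Introduction

A pac-learning algorithm, in the sense of Valiant [12], must succeed whatever distribution produces its examples. Li and Vitányi [8] studied the case in which the examples come from the universal distribution $\mathbf m$, which favours strings with short descriptions. This is the *simple pac-learning* model. One question they left open concerns the decision lists of Rivest [10]: can such a list be learned if each of its terms has Kolmogorov complexity $O(\log n)$? These lists are called $\log n$-decision lists.

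Castro [4] showed that the answer is yes (see also Castro and Balcázar [5]). His proof first builds a set that, with high probability, contains every term of the target. It then finds a correct order for this set by equivalence queries, tracking how the terms move through a hierarchy of groups. Finally, it replaces the queries by random tests.

We show that there is no need to collect the terms or to order them. If terms are generated at random, one after another, then after a polynomial expected wait the terms of the target have appeared *in the right order*, with unwanted terms between them. A wrong answer is always caused by one of the unwanted terms, so the learner can simply delete it.

Two ingredients are borrowed. Reading a monomial off two examples is an idea of Li and Vitányi [8], also used in [4]. Stopping an on-line learner at a random time is a standard device (see Helmbold and Warmuth [7]). We prove what we need of both. Section 4 compares the argument with the closest earlier ones.

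## 2 Preliminaries

Examples are elements of $\{0,1\}^n$, with $n\ge2$, and logarithms are to base 2. A *term* is a pair $\langle\mu,b\rangle$, where $\mu$ is a monomial (a conjunction of literals) and $b$ is a bit. It *covers* the examples that satisfy $\mu$. For a finite list $g$ of terms, $g(x)$ is the bit of the first term covering $x$, and is undefined if there is no such term. A *decision list* is a list whose last monomial is the empty conjunction $1$.

We write $K$ for prefix Kolmogorov complexity and $\mathbf m$ for the universal distribution conditioned on $\{0,1\}^n$. The proof uses three basic facts [9].

- Kraft's inequality holds: $\sum_y2^{-K(y)}\le1$.
- If a fixed algorithm computes $x$ from $y$ and $n$, then $K(x)\le K(y)+2\log n+O(1)$.
- Every $x\in\{0,1\}^n$ satisfies $\mathbf m(x)\ge2^{-K(x)-O(1)}$.

Let $\mathcal D_c$ be the class of decision lists in which every term has complexity at most $c\log n$. These classes grow with $c$, so we may take $c$ to be an integer.

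**Definition 2.1** The class $\mathcal D_c$ is *simple pac-learnable* if some algorithm does the following for every target $f\in\mathcal D_c$ and every $0<\epsilon<1$. Given $n$, $\epsilon$ and independent examples drawn from $\mathbf m$ and labeled by $f$, it always stops in time polynomial in $n$ and $1/\epsilon$, and returns a decision list $h$ with
$$\mathrm{Prob}\big(\mathbf m(h\ne f)<\epsilon\big)>1-\epsilon .$$

The list $h$ need not belong to $\mathcal D_c$. This is the sense in which [4] proves the theorem: although the general definition there takes the output from the target class, the list actually returned contains all the terms formed from the sample, whatever their complexity. Our learner also tosses coins. Remark 3.4 shows how to dispense with the coins, and how to make the output a $\log n$-decision list.

## 3 Learning decision lists

Let $f=f_1\dots f_t$ be the target, with $f_i=\langle\mu_i,b_i\rangle$. We may cut $f$ after its first term with monomial $1$, and erase unsatisfiable terms and later copies of a term, without changing its values. So we assume that the terms are distinct and satisfiable, and that $\mu_t=1$.

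The learner holds a list $g$, initially empty, and reads from a sequence of terms $h_1,h_2,\dots$ that we call the *supply*. It processes a labeled example as follows.

```
procedure Update(x, f(x))
    if no term of g covers x then
        append the next term of the supply to the end of g
    else if g(x) ≠ f(x) then
        delete from g the first term that covers x
endprocedure
```

Call $x$ a *mistake* for $g$ if $g(x)$ is undefined or differs from $f(x)$. Each mistake causes exactly one append or one deletion.

**Lemma 3.1** If $f$ is a subsequence, not necessarily contiguous, of $h_1\dots h_T$, then the learner makes at most $2T$ mistakes on any sequence of examples.

**Proof** Mark $t$ entries of $h_1\dots h_T$ that spell $f_1\dots f_t$. We claim that no marked entry is ever deleted. Otherwise, let $f_i$ be the first one to be deleted, and let $x$ be the example responsible. The marked $f_1,\dots,f_{i-1}$ were appended before $f_i$ and have not been deleted, so they precede it in $g$. Since $f_i$ is the first term of $g$ covering $x$, it is therefore also the first term of $f$ covering $x$. Hence $g(x)=b_i=f(x)$ and nothing is deleted, a contradiction.

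The marked $f_t$ covers every example, so nothing is appended after it. Thus there are at most $T$ appends, and consequently at most $T$ deletions. □

We generate the supply on demand, by independent calls to the following function.

```
function Get_term
    draw two examples u, v from m, and a fair bit b
    let μ be the conjunction of the literals true in both u and v
    return ⟨μ, b⟩
endfunction
```

**Lemma 3.2** Let $f\in\mathcal D_c$, and let $T$ be the length of the shortest prefix of this supply that has $f$ as a subsequence. Then $\mathrm E[T]\le a\,n^{3c+4}$, for an integer constant $a$ independent of $f$ and $n$.

**Proof** Let $u_i$ and $v_i$ be the examples that satisfy $\mu_i$ and set all the variables outside $\mu_i$ to 0 and to 1, respectively. The literals true in both are exactly those of $\mu_i$. Each of $u_i,v_i$ is computable from $f_i$ and $n$, so it has complexity at most $(c+2)\log n+O(1)$. It therefore has probability at least $q=\gamma n^{-(c+2)}$, for a constant $\gamma>0$. So each call of *Get_term* returns $f_i$ with probability at least $q^2/2$.

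Wait for $f_1$ to appear in the supply, then for $f_2$, and so on. Each wait has expected length at most $2/q^2$, and $t\le n^c$ by Kraft's inequality. Hence $\mathrm E[T]\le2t/q^2\le2\gamma^{-2}n^{3c+4}$. □

It remains to decide when to stop. Let $R$ be the least power of two greater than $2a\,n^{3c+4}/\epsilon^2$. The complete algorithm is:

```
choose r uniformly from {0, ..., R − 1}
g := the empty list
repeat r times: draw a new example x and call Update(x, f(x))
return h := g followed by ⟨1, 0⟩
```

It draws at most $3R$ examples and its list never has more than $R$ terms, so it always stops in time $O(nR^2)$.

Since *Get_term* uses its own examples and coins, we may regard the supply, the examples $x_1,\dots,x_R$ intended for *Update*, and $r$ as chosen independently in advance. Let $g_k$ be the list obtained after $x_1,\dots,x_k$, and let $e_k$ be the $\mathbf m$-probability of the set of mistakes for $g_k$. As $x_{k+1}$ is independent of $g_k$, it is a mistake for $g_k$ with probability $\mathrm E[e_k]$. Thus $\sum_{k<R}\mathrm E[e_k]$ is the expected number of mistakes in $R$ rounds, and the two lemmas give
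$$\mathrm E[e_r]=\frac1R\sum_{k=0}^{R-1}\mathrm E[e_k]\le\frac{2\,\mathrm E[T]}{R}<\epsilon^2 .$$
By Markov's inequality, $\mathrm{Prob}(e_r\ge\epsilon)<\epsilon$. The output $h$ agrees with $g_r$ wherever $g_r$ is defined, so $\mathbf m(h\ne f)\le e_r$. This completes the proof of Castro's theorem.

**Theorem 3.3** For every constant $c$, the class $\mathcal D_c$ is simple pac-learnable. The learner uses $O(n^{3c+4}/\epsilon^2)$ examples.

**Remark 3.4** Two optional changes are possible. Each adds at most $\epsilon$ to the failure probability, which is absorbed by running the algorithm with $\epsilon/3$.

(a) *The output can be made to lie in $\mathcal D_{c'}$, for a constant $c'$ depending only on $c$.* Draw a preliminary sample of size $N=\lceil16/(\epsilon q^2)\rceil$, and let $\varphi(x)$ be the relative frequency of $x$ in it. Summing variances gives $\mathrm E\sum_x(\varphi(x)-\mathbf m(x))^2\le1/N$. So, with probability at least $1-\epsilon$, every $x$ satisfies $|\varphi(x)-\mathbf m(x)|<q/4$.

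In that case $H=\{x:\varphi(x)\ge q/2\}$ contains all the $u_i$ and $v_i$, and each $x\in H$ has $\mathbf m(x)>q/4$. The coding theorem [9], for the conditioned distribution, gives $K(x)\le-\log\mathbf m(x)+2\log n+O(1)$, so the members of $H$ have complexity $O(\log n)$. Now let *Get_term* return $\langle1,0\rangle$ unless $u,v\in H$. Lemma 3.2 holds as before, and every term of the supply has complexity $O(\log n)$.

(b) *The coins can be taken from the examples*, by von Neumann's trick. Draw pairs of examples until the two differ, and use their lexicographic order as a fair bit. A pair differs with probability at least $\mathbf m(0^n)\mathbf m(1^n)=\Omega(n^{-4})$. By Markov's inequality, a budget of $O(Rn^4/\epsilon)$ pairs yields the $O(R)$ bits needed with probability at least $1-\epsilon$. If the budget runs out, return $\langle1,0\rangle$.

## 4 Conclusions

The proof in [4] can already be shortened with standard tools. After collecting a set $G$ of candidate terms, one can order it by Rivest's greedy algorithm [10] and apply Occam's razor [3]. Alternatively, one can use the on-line algorithm that demotes erring terms from one level to the next. It is due to Helmbold, Sloan and Warmuth [6] and to Littlestone (see Blum [2]), and the query algorithms of Castro [4] and Simon [11] are of the same kind.

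Both routes keep the three stages of the original. One shows that a single sample yields all the target terms simultaneously, proves an ordering procedure correct on that event, and then combines a generalization bound with the probability that the first stage failed. The present proof has no candidate set and no event to condition on. It needs no stored sample, search for a consistent list or count of hypotheses, and it has no levels. What remains is one invariant, a sum of expected waiting times and one use of Markov's inequality.

Lemma 3.1 is in the spirit of Valiant's elimination algorithm [12], where a mistake never removes a part of the target. Its closest relatives are the level algorithms just mentioned, and it gives their conclusion as a special case. Suppose that a set $G$ of $s$ terms containing those of $f$ is known, and let the supply run through $G$ cyclically. Deleting a term and meeting it again in a later cycle then plays the role of demotion. The target is a subsequence of the first $st$ entries, and a counterexample to "$g$ followed by $\langle1,0\rangle$" is a mistake for $g$. Hence $f$ is learned exactly with at most $2st+1\le2s^2+1$ equivalence queries, which also recovers the exact learning result of [4].
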